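\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill$\boxtimes$\par\medskip}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\emp}{\varnothing}

\begin{document}
\begin{frontmatter}
\title{The Limits of Strong Completeness for\\ Strategic Coalitions in Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Naumov and Ros (arXiv:1910.04489) studied the modality ``coalition $C$ can avoid failure with probability at least $p$ and achieve a given goal whenever failure is avoided'' in games with discrete transition probabilities. They showed that their language has no finitary strongly complete system, and stated that excluding the empty coalition restores strong completeness. We show that the latter statement is false in their semantics, and we find the exact boundary. For any set of permitted pairs $(C,p)$ and any nonempty set of variables, four explicit conditions are necessary and sufficient for a sound finitary system to be strongly complete. When they hold, the original axioms suffice. We then prove lower bounds that hold both with and without the empty coalition. With rational thresholds and countably many variables, entailment from computably enumerable sets is $\Pi^1_1$-complete. With real thresholds, some derivations must use continuum many premises. A bound on the number of premises that is independent of the number of variables exists if and only if there is an $\omega_1$-strongly compact cardinal.
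\end{abstract}
\end{frontmatter}

\section{Introduction}

This article is about reasoning from infinitely many assumptions on the power of coalitions to survive. Consider two roped climbers, $a$ and $b$, who must cross a snow bridge. Each of them can walk or crawl. The bridge holds with probability $2x$ if both crawl and with probability $x$ otherwise, where the number $x\in(0,1/2]$ depends on the snow. A collapse of the bridge is a \emph{failure}.

Naumov and Ros~\cite{nr19} write $[C]_p\phi$ if coalition $C$ can act so that, whatever the others do, failure is avoided with probability at least $p$ and $\phi$ holds in every possible outcome other than failure. We call $p$ the \emph{threshold}. In our example,
$$
[a,b]_{2x}(\mbox{``Both climbers are across''}).
$$
Formula $[a,b]_0\bot$ says that the climbers can make failure certain. They cannot, so
\begin{equation}\label{hope}
\neg[a,b]_0\bot .
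\end{equation}
Now suppose that they receive increasingly pessimistic reports on the snow:
\begin{equation}\label{reports}
\neg[a,b]_{0.1}\top,\qquad \neg[a,b]_{0.01}\top,\qquad \neg[a,b]_{0.001}\top,\qquad\dots
\end{equation}
Any finite number of reports is compatible with~(\ref{hope}), because $x$ could be small. Yet no game with agents $a$ and $b$ satisfies (\ref{hope}) together with all the reports. Indeed, fix an action for each climber. By~(\ref{hope}), the resulting probability of survival is positive, so it exceeds $10^{-n}$ for some $n$. There is no other agent who could lower it, and thus the $n$-th report is false.

Hence (\ref{hope}) and~(\ref{reports}) entail a contradiction that no sound system with finite derivations can derive. The empty coalition does not occur in these formulae. They therefore refute Theorem~3 of~\cite{nr19}, which asserts strong completeness for the language without the empty coalition. The cause is an interaction between the \emph{grand} coalition and threshold zero. Below we find all obstacles to strong completeness for this modality and measure how large they are.

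The logic of coalition power goes back to Pauly~\cite{p02}. Naumov and Ros added the probability of survival in~\cite{nr18,nr19}. Besides the statement just mentioned, the preprint~\cite{nr19} contains a weak completeness theorem and a proof that the full language has no finitary strongly complete system. It also has a later journal version~\cite{nr21}, whose definitions we have not been able to consult. All our statements, including the refutation, concern the semantics of~\cite{nr19}.

Failure of compactness is a familiar feature of probabilistic modal logics. Schr\"oder and Pattinson~\cite{sp09} gave a general sufficient condition for strong completeness of logics with countably many modalities, and obtained a strongly complete logic of exact probabilities. Pourmahdian and Zoghifard~\cite{pz18} studied compactness of fragments of probability logic with restricted negation. We keep all Boolean connectives, and we characterize the choices of coalitions and thresholds that give a compact logic. We are not aware of an earlier characterization of this kind for a probabilistic coalition logic.

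Our lower bounds use known ideas from set theory. Mycielski~\cite{m64} studied the failure of compactness in powers of the discrete space $\NN$. Bagaria and Magidor~\cite{bm14} and Usuba~\cite{u20} related covering properties of products to $\omega_1$-strongly compact cardinals, and Makowsky and Shelah~\cite{ms83} related compactness of abstract logics to ultrafilters. What we add is that these phenomena occur in a propositional logic of coalition power.

\section{Outline of the Contribution}\label{outline}

Let $A$ be the set of all agents, $V$ the set of propositional variables, and $M$ the set of pairs $(C,p)$ for which modality $[C]_p$ is permitted. Write $Q_C=\{p\mid (C,p)\in M\}$, $Q=\bigcup_C Q_C$, and $\cc=2^{\aleph_0}$. Consider the following conditions.
\begin{enumerate}
\item[(C1)] No element of $Q$ is the limit of a strictly increasing sequence in $Q_\emp$.
\item[(C2)] If $0\in Q$, then $0$ is not the limit of a strictly decreasing sequence in $Q_A$.
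\item[(C3)] If $Q_A\neq\emp$, then $|V|\le\cc$.
\item[(C4)] If $Q_A\neq\emp$ and $Q_\emp\neq\emp$, then $M$ and $V$ are countable.
\end{enumerate}
Our main result, Theorem~\ref{classification}, says that a finitary strongly sound and strongly complete system exists exactly when all four hold. The incompleteness example of~\cite{nr19} is a violation of (C1), and the snow bridge is a violation of (C2). Conditions (C3) and (C4) come from the discreteness of transition probabilities.

Sections~\ref{syntax} and~\ref{systems} fix the definitions. Section~\ref{completeness} shows that the conditions are sufficient and Section~\ref{incompleteness} that they are necessary. In Section~\ref{complexity} we prove that, for a countable language, the family of satisfiable sets is either closed or complete analytic, and we obtain the $\Pi^1_1$-completeness result. In Section~\ref{premises} we study how many premises an infinitary system needs. Section~\ref{conclusion} concludes.

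\section{Syntax and Semantics}\label{syntax}

Throughout, $A$ is finite and nonempty, $V$ is nonempty, and ``countable'' includes finite. We work in ZFC. A \emph{signature} is any set $M\subseteq 2^A\times[0,1]$.

\begin{definition}
Language $\Phi(M,V)$ is given by the grammar
$$
\phi:=v\mid\neg\phi\mid\phi\to\phi\mid[C]_p\phi,\qquad v\in V,\quad (C,p)\in M.
$$
\end{definition}
The other Boolean connectives and constants are abbreviations. The two languages of~\cite{nr19} are $\Phi$, in which all pairs are permitted, and $\Phi^+$, in which all pairs with $C\ne\emp$ are permitted. The next two definitions are also from~\cite{nr19}.

\begin{definition}
A game $(S,F,D,P,\pi)$ consists of a set $S$, a set $F\subseteq S$ of failure states, a nonempty set $D$ of actions, a valuation $\pi:V\to 2^S$, and a function $P:S\times D^A\times S\to[0,1]$ such that $\sum_{t\in S}P(s,\delta,t)=1$ for all $s$ and $\delta$.
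\end{definition}
From now on, ``state'' means an element of $S\setminus F$. For a state $s$ and a complete profile $\delta\in D^A$, the \emph{survival probability} and the set of \emph{outcomes} are
$$
\mu(s,\delta)=\sum_{t\in S\setminus F}P(s,\delta,t),\qquad
T(s,\delta)=\{t\in S\setminus F\mid P(s,\delta,t)>0\}.
$$

\begin{definition}\label{sat}
Let $s\Vdash v$ if $s\in\pi(v)$, and interpret the Boolean connectives classically. Let $s\Vdash[C]_p\phi$ if there is $\gamma\in D^C$ such that, for each $\delta\in D^A$ extending $\gamma$, we have $\mu(s,\delta)\ge p$ and $t\Vdash\phi$ for all $t\in T(s,\delta)$.
\end{definition}

The next lemma lets us specify games by giving only $\mu$, $T$, and $\pi$.

\begin{lemma}\label{muT}
In any game, each set $T(s,\delta)$ is countable, and it is empty if and only if $\mu(s,\delta)=0$. Conversely, for any set $W$ and nonempty set $D$, any functions $\mu:W\times D^A\to[0,1]$ and $T:W\times D^A\to 2^W$ with these properties come from a game with $S\setminus F=W$.
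\end{lemma}
\begin{proof}
A convergent sum has countably many positive terms. For the converse, divide $\mu(s,\delta)$ into positive parts indexed by $T(s,\delta)$, and give probability $1-\mu(s,\delta)$ to a new absorbing failure state.
\end{proof}

A game is \emph{passive} if $P$ does not depend on the profile. We then write $\mu(s)$ and $T(s)$. Truth in a passive game does not depend on $D$. Thus, disjoint copies of passive games can be placed inside a game with any set of actions.

A set $X$ of formulae is \emph{satisfiable} if all its members are true at one state of some game. We write $X\vDash\phi$ if $X\cup\{\neg\phi\}$ is unsatisfiable. For an infinite cardinal $\kappa$, a language is \emph{$\kappa$-compact} if each unsatisfiable set of its formulae has an unsatisfiable subset of size less than $\kappa$. It is \emph{compact} if it is $\aleph_0$-compact.

\section{Logical Systems}\label{systems}

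A logical system with derivability relation $\vdash$ is \emph{strongly sound} for a language if $X\vdash\phi$ implies $X\vDash\phi$ for all $X$ and $\phi$ in that language. It is \emph{strongly complete} if the converse holds. It \emph{uses fewer than $\kappa$ premises} if $X\vdash\phi$ implies $Y\vdash\phi$ for some $Y\subseteq X$ with $|Y|<\kappa$. It is \emph{finitary} if it uses fewer than $\aleph_0$ premises.

\begin{lemma}\label{abstract systems}
A language has a strongly sound and strongly complete system that uses fewer than $\kappa$ premises if and only if it is $\kappa$-compact.
\end{lemma}
\begin{proof}
Given such a system and an unsatisfiable set $X$, we have $X\vdash\bot$. Hence $Y\vdash\bot$ for some $Y\subseteq X$ with $|Y|<\kappa$, and $Y$ is unsatisfiable. Conversely, if the language is $\kappa$-compact, then $\vDash$ itself uses fewer than $\kappa$ premises.
\end{proof}

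Systems $\cL$ and $\cL^+$ of~\cite{nr19} are formulated in languages $\Phi$ and $\Phi^+$, respectively. Their axioms are the propositional tautologies and
\begin{enumerate}
\item Cooperation: $[B]_p(\phi\to\psi)\to([C]_q\phi\to[B\cup C]_{\max\{p,q\}}\psi)$ for disjoint $B$ and $C$,
\item Monotonicity: $[C]_p\phi\to[C]_q\phi$ for $q\le p$,
\item Unachievability of Falsehood: $\neg[C]_p\bot$ for $p>0$.
\end{enumerate}
The rules are Modus Ponens, Necessitation (from $\phi$ infer $[C]_0\phi$), and Monotonicity (from $\phi\to\psi$ infer $[C]_p\phi\to[C]_p\psi$). The last rule is redundant in $\cL$. For these systems, $X\vdash\phi$ means that $\phi$ follows from $X$ and the theorems by Modus Ponens alone, and $X$ is \emph{consistent} if $X\nvdash\bot$. Both systems are strongly sound and satisfy the deduction and Lindenbaum lemmas~\cite[Theorem~1, Lemmas~2 and~3]{nr19}. When premises and conclusion lie in $\Phi(M,V)$, a derivation may still use the whole language of the system.

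The next lemma isolates a calculation made in~\cite[Lemma~11]{nr19}.

\begin{lemma}\label{combine}
Let $C_1,\dots,C_n$ be pairwise disjoint subsets of $B$, where $n\ge0$, and let $q\le\max\{0,p_1,\dots,p_n\}$. In either system, and for formulae of its language, if $\phi_1,\dots,\phi_n\vdash\psi$, then
$
[C_1]_{p_1}\phi_1,\dots,[C_n]_{p_n}\phi_n\vdash[B]_q\psi.
$
\end{lemma}
\begin{proof}
If $n=0$, then $q=0$ and Necessitation applies. Otherwise, the deduction lemma gives $\vdash\phi_1\to(\phi_2\to\dots(\phi_n\to\psi))$. The Monotonicity rule and $n-1$ instances of Cooperation then derive $[C]_p\psi$ from the premises, where $C=\bigcup_iC_i$ and $p=\max_ip_i$. If $C\neq B$, combine this by Cooperation with the theorem $[B\setminus C]_0(\psi\to\psi)$ to get $[B]_p\psi$. Finally, apply the Monotonicity axiom.
\end{proof}

\section{Completeness}\label{completeness}

In this section we assume (C1) and (C2). Derivability refers to $\cL^+$ if $Q_\emp=\emp$, and to $\cL$ otherwise.

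As in~\cite{nr19}, the agents of the canonical game make requests. In that construction, the largest granted threshold is divided equally among all admissible outcomes. This gives them no positive probability when the threshold is zero or the outcomes are infinitely many, which is where the last step of the proof of~\cite[Lemma~11]{nr19} fails. We therefore let each agent also name an outcome and a small probability.

\begin{definition}
The set $W$ of states consists of the maximal consistent subsets of $\Phi(M,V)$. Let $\pi(v)=\{s\in W\mid v\in s\}$ and $D=\Phi(M,V)\times W\times(0,1]$.
\end{definition}
Given a profile $\delta$, we write $\delta(a)=(\chi_a,w_a,\epsilon_a)$ and say that $a$ \emph{requests} $\chi_a$.

\begin{definition}
For $s\in W$ and $\delta\in D^A$, let
\begin{align*}
R(s,\delta)&=\{[C]_p\phi\in s\mid \chi_a=[C]_p\phi\mbox{ for all }a\in C\},\\
m(s,\delta)&=\sup(\{0\}\cup\{p\mid[C]_p\phi\in R(s,\delta)\}),\\
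K(s,\delta)&=\{t\in W\mid \phi\in t\mbox{ for all }[C]_p\phi\in R(s,\delta)\}.
\end{align*}
\end{definition}
We call $\phi$ the \emph{goal} of $[C]_p\phi$. Distinct members of $R(s,\delta)$ have disjoint coalitions. In particular, at most $|A|$ of them have a nonempty coalition.

\begin{lemma}\label{K nonempty}
If $m(s,\delta)>0$, then $K(s,\delta)\neq\emp$.
\end{lemma}
\begin{proof}
Otherwise, by Lindenbaum's lemma, the goals of some finite subset of $R(s,\delta)$ are inconsistent. Enlarge this subset by a member of $R(s,\delta)$ with a threshold $p>0$. Then $s\vdash[A]_p\bot$ by Lemma~\ref{combine}. By Unachievability of Falsehood, $s$ is inconsistent, a contradiction.
\end{proof}

\begin{lemma}\label{key}
Let $[B]_q\psi\in\Phi(M,V)$. Suppose that the coalition of each member of $R(s,\delta)$ is a subset of $B$, that $m(s,\delta)\ge q$, and that $\psi\in t$ for all $t\in K(s,\delta)$. Then $[B]_q\psi\in s$.
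\end{lemma}
\begin{proof}
By Lindenbaum's lemma, $\psi$ is derivable from the goals of a finite set $R_0\subseteq R(s,\delta)$. If $q>0$, then some member of $R(s,\delta)$ has threshold at least $q$. Indeed, otherwise $q=m(s,\delta)$ is a supremum that is not attained. All but finitely many members of $R(s,\delta)$ have the empty coalition, so $q$ would be the limit of a strictly increasing sequence in $Q_\emp$, contrary to (C1). Add such a member to $R_0$ if $q>0$. Lemma~\ref{combine} now gives $s\vdash[B]_q\psi$, and $s$ is maximal.
\end{proof}

A subset $N$ of a set $K\subseteq W$ is \emph{dense} in $K$ if every formula that belongs to a member of $K$ belongs to a member of $N$. Through Lemma~\ref{truth}, we make an additional assumption:
\begin{equation}\label{star}
Q_A=\emp,\mbox{ or each set $K(s,\delta)$ has a countable dense subset.}
\end{equation}
Fix countable sets $N(s,\delta)\subseteq K(s,\delta)$ that are nonempty whenever $K(s,\delta)$ is nonempty, and dense in $K(s,\delta)$ if $Q_A\ne\emp$. If $0\in Q$, use (C2) to fix $\epsilon^*\in(0,1)$ smaller than every positive element of $Q_A$. If $0\notin Q$, let $\epsilon^*=0$.

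\begin{definition}
For $s\in W$ and $\delta\in D^A$, let
$$
\mu(s,\delta)=
\begin{cases}
m(s,\delta),&\mbox{if }m(s,\delta)>0,\\
\min(\{\epsilon^*\}\cup\{\epsilon_a\mid a\in A\}),&\mbox{if }m(s,\delta)=0\mbox{ and }K(s,\delta)\ne\emp,\\
0,&\mbox{otherwise.}
\end{cases}
$$
If $\mu(s,\delta)=0$, let $T(s,\delta)=\emp$. Otherwise, let
$$
T(s,\delta)=N(s,\delta)\cup(K(s,\delta)\cap\{w_a\mid a\in A\}).
$$
\end{definition}
By Lemma~\ref{K nonempty}, the countable set $T(s,\delta)$ is nonempty whenever $\mu(s,\delta)>0$. Thus, by Lemma~\ref{muT}, we have defined a game.

\begin{lemma}\label{truth}
$s\Vdash\phi$ if and only if $\phi\in s$, for all $s\in W$ and $\phi\in\Phi(M,V)$.
\end{lemma}
\begin{proof}
We use induction on $\phi$. Variables and Boolean connectives are standard. Let $\phi=[B]_q\psi$.

Suppose that $\phi\in s$, and let all members of $B$ request $\phi$. Then $\phi\in R(s,\delta)$ for every extension $\delta$ of their profile. Hence $\mu(s,\delta)\ge m(s,\delta)\ge q$, and $\psi$ belongs to each member of $T(s,\delta)\subseteq K(s,\delta)$. By the induction hypothesis, $s\Vdash\phi$.

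Suppose that $\phi\notin s$, and take any $\gamma\in D^B$. By the induction hypothesis, it suffices to extend $\gamma$ to a profile $\delta$ such that $\mu(s,\delta)<q$ or some member of $T(s,\delta)$ omits $\psi$. Let the agents outside $B$ request a propositional variable. This already determines $R=R(s,\delta)$, $m=m(s,\delta)$, and $K=K(s,\delta)$. Moreover, the coalition of each member of $R$ is a subset of $B$. The components of $\delta$ not specified below are arbitrary.

\smallskip\noindent{\bf Case I:} $m<q$. If $m>0$, then $\mu(s,\delta)=m<q$. If $m=0$ and $B\ne A$, let an agent $a\notin B$ choose $\epsilon_a=q/2$, so that $\mu(s,\delta)\le q/2<q$. If $m=0$ and $B=A$, then $q$ is a positive element of $Q_A$, so $\mu(s,\delta)\le\epsilon^*<q$.

\smallskip\noindent{\bf Case II:} $m\ge q$. By Lemma~\ref{key}, there is $t\in K$ with $\neg\psi\in t$. Also, $\mu(s,\delta)>0$. This is clear if $m>0$. If $m=0$, then $q=0\in Q$, so $\epsilon^*>0$, and $K$ is nonempty. Now, if $B\ne A$, let an agent $a\notin B$ choose $w_a=t$, so that $t\in T(s,\delta)$. If $B=A$, then $N(s,\delta)$ is dense in $K$, so some member of $N(s,\delta)\subseteq T(s,\delta)$ contains $\neg\psi$.
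\end{proof}

It remains to verify assumption~(\ref{star}). The next lemma does the work for uncountable languages. Its treatment of variables follows the proof of the Hewitt--Marczewski--Pondiczery theorem~\cite[Theorem~2.3.15]{e89}.

\begin{lemma}\label{separable}
If $|V|\le\cc$, then there is a countable set $E$ of states, of possibly different games, such that each satisfiable formula of $\Phi$ is true at a member of $E$.
\end{lemma}
\begin{proof}
Identify $V$ with a set of infinite binary sequences. Given a formula, list its variables as $v_1,\dots,v_n$ in order of first occurrence. List its thresholds, together with $0$ and $1$, as $0=p_0<\dots<p_k=1$. Its \emph{pattern} consists of the number $k$ and the expression obtained by replacing each $v_j$ by $j$ and each $p_i$ by $i$. There are countably many patterns.

For each pattern of a satisfiable formula, fix one satisfiable formula $\phi'$ with that pattern, with lists $v'_j$ and $p'_i$. Fix also a game, given by $\mu,T,\pi$, with a state $s\Vdash\phi'$. Take any rationals $r_0,\dots,r_{k-1}\in(0,1)$ and any function $\tau:V\to\{1,\dots,n\}$ that depends on only finitely many bits of its argument. Let $h(0)=0$, $h(1)=1$, and $h(x)=r_i$ for nonzero $x\in[p'_i,p'_{i+1})$. By Lemma~\ref{muT}, there is a game with the same states, actions, and outcomes, with survival probability $h\circ\mu$, and with valuation $v\mapsto\pi(v'_{\tau(v)})$. Put state $s$ of this new game into $E$. There are countably many choices of the pattern, the rationals, and $\tau$, so $E$ is countable.

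Let $\phi$ have the same pattern as $\phi'$, with lists $v_j$ and $p_i$. Choose $r_i\in(p_i,p_{i+1})$, and choose $\tau$ with $\tau(v_j)=j$ for all $j$. The latter is possible because finitely many bits distinguish $v_1,\dots,v_n$. Then $h(x)\ge p_i$ if and only if $x\ge p'_i$. By induction, each subformula of $\phi$ holds at a state of the new game exactly when the corresponding subformula of $\phi'$ holds at that state of the old game. Thus $\phi$ holds at a member of $E$.
\end{proof}

\begin{theorem}[completeness]\label{complete}
Assume (C1)--(C4), and let $X\cup\{\phi\}\subseteq\Phi(M,V)$. If $X\vDash\phi$, then $X\vdash_{\cL}\phi$. If in addition $Q_\emp=\emp$, then $X\vdash_{\cL^+}\phi$.
\end{theorem}
\begin{proof}
Every theorem of $\cL^+$ is a theorem of $\cL$, so it suffices to treat the system fixed for this section. If $X\nvdash\phi$, then $X\cup\{\neg\phi\}$ is consistent. Under assumption~(\ref{star}), every consistent set is satisfiable by Lindenbaum's lemma and Lemma~\ref{truth}. Thus, we only need to check~(\ref{star}).

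If $Q_A=\emp$, there is nothing to check. If the language is countable, we obtain a countable dense subset of $K(s,\delta)$ by choosing, for each formula, a member that contains it if there is one.

By (C3) and (C4), in the remaining case $Q_\emp=\emp$ and $|V|\le\cc$. Then $R(s,\delta)$ is finite. Hence $K(s,\delta)=\{t\in W\mid\chi\in t\}$, where $\chi$ is the conjunction of the goals in $R(s,\delta)$. For $e\in E$, let $t_e=\{\psi\in\Phi(M,V)\mid e\Vdash\psi\}$. By soundness, $t_e\in W$. We claim that $\{t_e\mid e\in E,\ e\Vdash\chi\}$ is dense in $K(s,\delta)$. If $\psi$ belongs to a member of $K(s,\delta)$, then $\chi\wedge\psi$ is consistent. This formula lies in a countable sublanguage, which inherits (C1) and (C2). It is therefore satisfiable by the case already settled. By Lemma~\ref{separable}, it holds at some $e\in E$.
\end{proof}

Conditions (C1)--(C4) hold whenever $M$ and $V$ are finite. Hence both $\cL$ and $\cL^+$ prove all valid formulae of their languages. In particular, the weak completeness theorem of~\cite{nr19} is true as stated.

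\section{Incompleteness}\label{incompleteness}

We now show that each of the four conditions is necessary. The first lemma extends the example of~\cite[Theorem~4]{nr19}, and the second extends our introductory example.

\begin{lemma}\label{no C1}
If (C1) fails, then $\Phi(M,V)$ is not compact.
\end{lemma}
\begin{proof}
Let $0<p_0<p_1<\dots$ be elements of $Q_\emp$ with limit $q\in Q_B$. Consider the set $\{\neg[B]_q\top\}\cup\{[\emp]_{p_{n+1}}\top\mid n\in\NN\}$. If all formulae of the second group hold at $s$, then $\mu(s,\delta)\ge q$ for all $\delta$, so $s\Vdash[B]_q\top$. Thus the set is unsatisfiable. Any finite subset holds at a state of a passive game with survival probability $p_k$, for large $k$.
\end{proof}

\begin{lemma}\label{no C2}
If (C2) fails, then $\Phi(M,V)$ is not compact.
\end{lemma}
\begin{proof}
Let $0\in Q_B$, and let $p_0>p_1>\dots$ be elements of $Q_A$ with limit $0$. Consider the set $\{\neg[B]_0\bot\}\cup\{\neg[A]_{p_n}\top\mid n\in\NN\}$. If $s\Vdash\neg[B]_0\bot$, then $T(s,\delta)\ne\emp$ for some $\delta\in D^A$. Hence $\mu(s,\delta)\ge p_n$ for some $n$, and $s\Vdash[A]_{p_n}\top$. Thus the set is unsatisfiable. Any finite subset holds at a state of a passive game with survival probability $p_k$, for large $k$.
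\end{proof}

The other two obstacles arise because a strategy of the grand coalition has only countably many outcomes.

\begin{lemma}\label{counting}
Suppose that $s\Vdash[A]_p\top$, and let $\{\alpha_i\}_{i\in I}$ be a family of formulae.
\begin{enumerate}
\item If $s\Vdash\neg[A]_p(\alpha_i\leftrightarrow\alpha_j)$ for all $i\ne j$, then $|I|\le\cc$.
\item If $s\Vdash\neg[A]_p\neg\alpha_i$ for all $i$, and $s\Vdash[\emp]_q\neg(\alpha_i\wedge\alpha_j)$ for all $i\neq j$, then $I$ is countable.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\delta\in D^A$ with $\mu(s,\delta)\ge p$, and let $T_i=\{t\in T(s,\delta)\mid t\Vdash\alpha_i\}$. These are subsets of a countable set. In part~1 they are pairwise distinct, since otherwise $\delta$ would witness some $[A]_p(\alpha_i\leftrightarrow\alpha_j)$. In part~2 they are pairwise disjoint, and they are nonempty since otherwise $\delta$ would witness some $[A]_p\neg\alpha_i$.
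\end{proof}

\begin{definition}
A nonempty family $\{\alpha_i\}_{i\in I}$ of formulae is separated if there are states $t_i$ of passive games such that, for all $i,j\in I$, we have $t_i\Vdash\alpha_j$ exactly when $i=j$.
\end{definition}
For example, any nonempty family of distinct variables is separated.

\begin{lemma}\label{no C34}
If (C3) or (C4) fails, then $\Phi(M,V)$ is not compact.
\end{lemma}
\begin{proof}
Fix $p\in Q_A$. If (C3) fails, let $\{\alpha_i\}_{i\in I}$ list the variables without repetition, and let
$$
X=\{[A]_p\top\}\cup\{\neg[A]_p(\alpha_i\leftrightarrow\alpha_j)\mid i\ne j\}.
$$
Otherwise (C4) fails. If $V$ is uncountable, use the same family. If not, then some $Q_C$ is uncountable, and we let $I=Q_C\setminus\{0\}$ and $\alpha_r=[C]_r\neg[C]_r\top$. Each nonempty finite subfamily $\{\alpha_r\}_{r\in J}$ is separated. Indeed, for $r\in J$, let $r^-$ be the largest element of $J\cup\{0\}$ below $r$. Take a passive game with $\mu(t_r)=r$, $T(t_r)=\{u\}$, and $\mu(u)=r^-$. Then $t_r\Vdash\alpha_x$ if and only if $r^-<x\le r$. For either choice of the family, fix $q\in Q_\emp$ and let
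$$
X=\{[A]_p\top\}\cup\{\neg[A]_p\neg\alpha_i\mid i\in I\}\cup\{[\emp]_q\neg(\alpha_i\wedge\alpha_j)\mid i\neq j\}.
$$

In all cases, $X$ is unsatisfiable by Lemma~\ref{counting}. A finite subset of $X$ uses only indices from a nonempty finite set $J\subseteq I$. Let states $t_i$ witness that $\{\alpha_i\}_{i\in J}$ is separated. The subset holds at a new state $s$ of a passive game with $\mu(s)=1$ and $T(s)=\{t_i\mid i\in J\}$.
\end{proof}

\begin{theorem}[classification]\label{classification}
For any signature $M$ and any nonempty set $V$, the following are equivalent:
\begin{enumerate}
\item conditions (C1)--(C4) hold,
\item system $\cL$ is strongly complete for $\Phi(M,V)$,
\item some finitary system is strongly sound and strongly complete for $\Phi(M,V)$,
\item language $\Phi(M,V)$ is compact.
\end{enumerate}
If $Q_\emp=\emp$, then $\cL$ can be replaced by $\cL^+$ in item~2.
\end{theorem}
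\begin{proof}
Item~1 implies item~2 by Theorem~\ref{complete}. Item~2 implies item~3 by soundness, and item~3 implies item~4 by Lemma~\ref{abstract systems}. Item~4 implies item~1 by Lemmas~\ref{no C1}, \ref{no C2}, and~\ref{no C34}.
\end{proof}

Language $\Phi^+$ violates (C2), so no sound finitary extension of $\cL^+$ is strongly complete for it. If we remove the grand coalition from $\Phi^+$, then $\cL^+$ is strongly complete for every $V$. If we remove threshold zero instead, then it is strongly complete exactly when $|V|\le\cc$. The empty coalition can also be harmless. For countable $V$, one can allow it the thresholds $1,1/2,1/3,\dots$ and allow the other coalitions all rational thresholds in $(0,1]$.

\section{Complexity of Entailment}\label{complexity}

A violation of (C1) or (C2) forces a state to store a natural number, such as the index of the first false report in~(\ref{reports}). The next lemma shows that one state can be made to store many such numbers independently.

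\begin{lemma}\label{registers}
Suppose that (C1) or (C2) fails, and let $\{\alpha_i\}_{i\in I}$ be a separated family in $\Phi(M,V)$. This language contains a set $X_0$ and formulae $\lambda_{i,n}$, for $i\in I$ and $n\in\NN$, such that
\begin{enumerate}
\item if $s$ satisfies $X_0$, then $g_s(i)=\min\{n\mid s\Vdash\lambda_{i,n}\}$ exists for each $i\in I$,
\item each function $g:I\to\NN$ equals $g_s$ for some state $s$ that satisfies $X_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let states $t_i$ witness that the family is separated. The games built below have $D=I$ and contain disjoint copies of the passive games of these states.

\smallskip\noindent{\bf Case I:} (C2) fails and $0\in Q_B$ for some $B\ne\emp$. Take $p_n$ as in Lemma~\ref{no C2}, and let
$$
X_0=\{\neg[B]_0\bot\}\cup\{[B]_0\alpha_i\mid i\in I\},\qquad\lambda_{i,n}=[A]_{p_n}\alpha_i.
$$
Suppose that $s$ satisfies $X_0$ and that $\gamma\in D^B$ witnesses $[B]_0\alpha_i$. Since $\gamma$ does not witness $[B]_0\bot$, it has an extension $\delta\in D^A$ with $\mu(s,\delta)>0$. This $\delta$ witnesses $\lambda_{i,n}$ for large $n$, which proves part~1.

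For part~2, fix $b\in B$ and add a new state $s$. When $\delta(b)=i$, let $\mu(s,\delta)=p_{g(i)}$ and $T(s,\delta)=\{t_i\}$. Then $s$ satisfies $X_0$, and $s\Vdash\lambda_{i,n}$ if and only if $n\ge g(i)$.

\smallskip\noindent{\bf Case II:} Case~I does not apply. If (C1) fails, take $p_n$, $q$, and $B$ as in Lemma~\ref{no C1}, and let
$$
\Box=[\emp]_{p_0},\qquad\theta=\neg[B]_q\top,\qquad\theta_n=\neg[\emp]_{p_{n+1}}\top.
$$
Otherwise (C2) fails and $0\in Q_\emp$. Take $p_n$ as in Lemma~\ref{no C2}, and let
$$
\Box=[\emp]_0,\qquad\theta=\neg[\emp]_0\bot,\qquad\theta_n=[A]_{p_n}\top.
$$
By the proofs of those lemmas, any state that satisfies $\theta$ satisfies some $\theta_n$. Also, a state with survival probability $p_k$ under all profiles satisfies $\Box\top$ and $\theta$, and it satisfies $\theta_n$ if and only if $n\ge k$. Write $\Diamond$ for $\neg\Box\neg$, and let
$$
X_0=\{\Box\top\}\cup\{\Diamond(\theta\wedge\Box\alpha_i)\mid i\in I\},\qquad
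\lambda_{i,n}=\Diamond(\theta_n\wedge\Box\alpha_i).
$$
At a state that satisfies $\Box\top$, formula $\Diamond\psi$ says that $\psi$ holds at some outcome of some profile. Part~1 follows.

For part~2, add states $u_i$ with $\mu(u_i,\delta)=p_{g(i)}$ and $T(u_i,\delta)=\{t_i\}$ for all $\delta$. Fix $a\in A$, and add a state $s$ with $\mu(s,\delta)=1$ and $T(s,\delta)=\{u_{\delta(a)}\}$. Then $u_j\Vdash\Box\alpha_i$ if and only if $j=i$. Hence $s$ satisfies $X_0$, and $s\Vdash\lambda_{i,n}$ if and only if $n\ge g(i)$.
\end{proof}

We write $\rho(i,n)$ for $\lambda_{i,n}\wedge\bigwedge_{k<n}\neg\lambda_{i,k}$. At a state $s$ that satisfies $X_0$, this formula says that $g_s(i)=n$.

In the next theorem, subsets of a countable language are viewed as points of the Cantor space. We use two classical facts. The trees on $\NN$ that have an infinite branch form a complete analytic set~\cite[Theorem~27.1]{k95}. The indices of computable trees without an infinite branch form a $\Pi^1_1$-complete set~\cite[Chapter~16]{r67}.

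\begin{theorem}\label{analytic}
Let $M$ and $V$ be countable.
\begin{enumerate}
\item The family of satisfiable subsets of $\Phi(M,V)$ is closed if (C1) and (C2) hold. Otherwise it is complete analytic, and so not Borel.
\item For each of $\Phi$ and $\Phi^+$ restricted to rational thresholds, deciding $X\vDash\phi$ from $\phi$ and an index of a computably enumerable set $X$ is $\Pi^1_1$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
If (C1) and (C2) hold, then the language is compact by Theorem~\ref{classification}. Hence the unsatisfiable sets form an open family.

\smallskip\noindent{\bf Upper bounds.} Let $s$ satisfy $X$. By a closure process of length $\omega$, choose a countable set of states $W_0\ni s$ and a countable nonempty set of actions $D_0$ with the following properties, for each $t\in W_0$ and each formula $[C]_p\psi$ of the language.
\begin{itemize}
\item $T(t,\delta)\subseteq W_0$ for all $\delta\in D_0^A$.
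\item If $t\Vdash[C]_p\psi$, then some profile in $D_0^C$ witnesses this.
\item If $t\nVdash[C]_p\psi$, then each profile in $D_0^C$ has an extension in $D_0^A$ that violates the requirement of Definition~\ref{sat}.
\end{itemize}
By induction on formulae, restricting the game to $W_0$ and $D_0$ preserves truth. Thus, $X$ is satisfiable if and only if there are countable sets of states and actions, functions $\mu$ and $T$ as in Lemma~\ref{muT}, and a truth assignment that obeys Definition~\ref{sat} and makes $X$ true at some state. These objects can be coded by one real. The requirements on the code and on $X$ are Borel, and in part~2 they are arithmetical. This gives both upper bounds.

\smallskip\noindent{\bf Lower bounds.} Suppose that (C1) or (C2) fails. Fix $(C,p)\in M$ and $v\in V$. Let $\alpha_0=v$ and $\alpha_{k+1}=[C]_p\alpha_k$. This family is separated: in the passive game on the integers with $\mu(k)=1$, $T(k)=\{k-1\}$, and $\pi(v)=\{0\}$, formula $\alpha_k$ holds exactly at $k$. Apply Lemma~\ref{registers}. For a tree $\mathcal T$ on $\NN$, let
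$$
X_{\mathcal T}=X_0\cup\Big\{\neg\bigwedge_{i<k}\rho(i,n_i)\;\Big|\;(n_0,\dots,n_{k-1})\notin\mathcal T\Big\}.
$$
A state $s$ that satisfies $X_0$ satisfies $X_{\mathcal T}$ exactly when $g_s$ is a branch of $\mathcal T$. Hence $X_{\mathcal T}$ is satisfiable if and only if $\mathcal T$ has an infinite branch. The map $\mathcal T\mapsto X_{\mathcal T}$ is continuous, which proves part~1. For part~2, use Case~I of Lemma~\ref{registers} with $B=A$ and $p_n=10^{-n}$. The map is then computable, and $X_{\mathcal T}\vDash\bot$ if and only if $\mathcal T$ has no infinite branch.
\end{proof}

\section{Number of Premises}\label{premises}

The examples in Lemmas~\ref{no C1} and~\ref{no C2} are countable. One might therefore hope to restore strong completeness by rules with countably many premises, under which each derivation uses countably many assumptions. With real thresholds this is impossible, even for one agent and one variable.

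\begin{theorem}\label{continuum}
Suppose that (C1) or (C2) fails and that $(0,1)\subseteq Q_C$ for some $C$. Then $\Phi(M,V)$ has an unsatisfiable subset all of whose subsets of size less than $\cc$ are satisfiable. In particular, no strongly sound and strongly complete system for $\Phi$ or $\Phi^+$ uses fewer than $\cc$ premises.
\end{theorem}
\begin{proof}
We imitate the antidiagonal of the Sorgenfrey plane. For $r\in(0,1)$, let $\alpha_r=[C]_r[C]_{1-r}\top$. Take a passive game with $\mu(t_r)=r$, $T(t_r)=\{u\}$, and $\mu(u)=1-r$. Then $t_r\Vdash\alpha_x$ if and only if $x\le r$ and $1-x\le1-r$, that is, $x=r$. So this is a separated family of size $\cc$. Reindex it by the disjoint union of $\NN$ and $\NN^\NN$, apply Lemma~\ref{registers}, and let
$$
X=X_0\cup\bigcup_{y\in\NN^\NN}X_y,\qquad
X_y=\{\rho(y,n)\to\neg\rho(n,y(n))\mid n\in\NN\}.
$$
At a state $s$ that satisfies $X_0$, set $X_y$ says that $g_s$ and $y$ differ at position $g_s(y)$. This is false when $y$ is the restriction of $g_s$ to $\NN$. Thus $X$ is unsatisfiable.

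A subset of $X$ of size less than $\cc$ is contained in $X_0\cup\bigcup_{y\ne z}X_y$ for some $z\in\NN^\NN$. Let $g$ agree with $z$ on $\NN$, and let $g(z)=0$. For $y\neq z$, let $g(y)$ be a position at which $y$ and $z$ differ. By Lemma~\ref{registers}, some state $s$ satisfies $X_0$ and has $g_s=g$. It satisfies the subset. The last claim follows from Lemma~\ref{abstract systems}.
\end{proof}

This bound is optimal when $|V|\le\cc$, because the whole language then has size $\cc$. We next let $V$ be arbitrary.

\begin{definition}
An infinite cardinal $\kappa$ is a premise bound for a signature $M$ if $\Phi(M,V)$ is $\kappa$-compact for every $V$.
\end{definition}

Let $\mathcal P_\kappa(Z)$ be the set of subsets of $Z$ of size less than $\kappa$. An ultrafilter on it is \emph{fine} if it contains $\hat z=\{j\in\mathcal P_\kappa(Z)\mid z\in j\}$ for each $z\in Z$. An ultrafilter is \emph{countably complete} if it is closed under countable intersections. Equivalently, every $\NN$-valued function on the underlying set is constant on a member of the ultrafilter. Cardinal $\kappa$ is \emph{$\omega_1$-strongly compact} if, for every $Z$, there is a countably complete fine ultrafilter on $\mathcal P_\kappa(Z)$; see~\cite{bm14,u20}. The existence of such a cardinal implies the existence of a measurable cardinal, and so contradicts the axiom of constructibility~\cite{s61}.

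The next lemma is a version of an argument of Makowsky and Shelah~\cite{ms83}.

\begin{lemma}\label{limit}
Let $\kappa$ be a premise bound for $M$, let $J=\mathcal P_\kappa(Z)$, and let $s_j$ be a state of a game $G_j$ for each $j\in J$. There are a fine ultrafilter $U$ on $J$ and a state $s$ of some game such that, for all $\phi\in\Phi(M,V)$,
$$
s\Vdash\phi\quad\mbox{if and only if}\quad\{j\in J\mid s_j\Vdash\phi\}\in U.
$$
\end{lemma}
\begin{proof}
Add a new variable $u_Y$ for each $Y\subseteq J$. Make it true throughout $G_j$ if $j\in Y$, and false throughout $G_j$ otherwise. Let $X_1$ consist of the formulae of the enlarged language that hold at every $s_j$, and let $X_2=\{u_{\hat z}\mid z\in Z\}$. A subset of $X_1\cup X_2$ of size less than $\kappa$ is contained in $X_1\cup\{u_{\hat z}\mid z\in j\}$ for some $j\in J$, so it holds at $s_j$. Hence some state $s$ satisfies $X_1\cup X_2$.

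Let $U=\{Y\subseteq J\mid s\Vdash u_Y\}$. This is an ultrafilter because $X_1$ contains $u_J$ and all formulae $u_{Y\cap Y'}\leftrightarrow(u_Y\wedge u_{Y'})$ and $u_{J\setminus Y}\leftrightarrow\neg u_Y$. It is fine because $s$ satisfies $X_2$. Finally, $X_1$ contains $\phi\leftrightarrow u_Y$ for $Y=\{j\mid s_j\Vdash\phi\}$.
\end{proof}

For the last part of the next theorem we use two published results. Under the axiom of constructibility, every uniform ultrafilter on an infinite set is regular~\cite{d88}. The ultrapower of $\NN$ by a regular ultrafilter on a set of infinite size $\nu$ has size $2^\nu$~\cite[Proposition~4.3.7]{ck90}.

\begin{theorem}\label{large}
Let $M$ be any signature.
\begin{enumerate}
\item Every $\omega_1$-strongly compact cardinal is a premise bound for $M$.
\item If (C1) or (C2) fails, or if both $Q_\emp$ and $Q_A$ are nonempty, then every premise bound for $M$ is $\omega_1$-strongly compact.
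\item Assume the axiom of constructibility. Then $M$ has a premise bound if and only if (C1) holds and $Q_A=\emp$. In that case $\aleph_0$ is a premise bound.
\end{enumerate}
\end{theorem}
\begin{proof}
{\bf Part 1.} Let $\kappa$ be $\omega_1$-strongly compact, and suppose that each $j\in\mathcal P_\kappa(X)$ is satisfied at a state $s_j$ of a game $G_j$. View $G_j$ as a first-order structure with sorts for states and actions, and with predicates $s\in\pi(v)$, $t\in T(s,\delta)$, and $\mu(s,\delta)\ge p$ for all $v$ and $p$. Since $A$ is finite, Definition~\ref{sat} translates each formula into a first-order formula.

Take the ultraproduct by a countably complete fine ultrafilter $U$ on $\mathcal P_\kappa(X)$. Each $[0,1]$-valued function is constant on a member of $U$, as one sees by fixing its binary digits one at a time. So, for any state $t=[t_j]$ and profile $\delta=[\delta_j]$ of the ultraproduct, the numbers $\mu(t_j,\delta_j)$ have a common value $\mu(t,\delta)$ for $U$-almost all $j$. This value determines the threshold predicates. It is zero if and only if $T(t,\delta)$ is empty. The set $T(t,\delta)$ is an ultraproduct of countable sets, so it injects into the ultrapower of $\NN$, which is countable. By Lemma~\ref{muT}, the ultraproduct comes from a game. By fineness and \L o\'s's theorem, its state $[s_j]$ satisfies $X$.

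\smallskip\noindent{\bf Part 2.} Let $\kappa$ be a premise bound, let $Z$ be any set, and let $J=\mathcal P_\kappa(Z)$. Take a variable $v_f$ for each $f:J\to\NN$.

Suppose first that (C1) or (C2) fails. Apply Lemma~\ref{registers} to the family of these variables. For each $j\in J$, choose a state $s_j$ that satisfies $X_0$ and has $g_{s_j}(f)=f(j)$ for all $f$. Take $U$ and $s$ from Lemma~\ref{limit}. Then $s$ satisfies $X_0$. Thus, for each $f$, there is $n$ with $s\Vdash\rho(f,n)$, and so $\{j\mid f(j)=n\}\in U$. Therefore $U$ is countably complete.

Suppose next that $p\in Q_A$ and $q\in Q_\emp$. Let $G_j$ be a passive game with
\begin{equation}\label{fan}
\mu(s_j)=1,\qquad T(s_j)=\{t_0,t_1,\dots\},\qquad\pi(v_f)=\{t_{f(j)}\},
\end{equation}
where the states $t_n$ are distinct. Take $U$ and $s$ from Lemma~\ref{limit}. State $s$ satisfies $[A]_p\top$ and all formulae $\neg[A]_p\neg v_f$. It satisfies $[\emp]_q\neg(v_f\wedge v_{f'})$ whenever $f$ and $f'$ differ $U$-almost everywhere. By part~2 of Lemma~\ref{counting}, the ultrapower $\NN^J/U$ is countable. If some $f$ were not constant on any member of $U$, then, for each $n$, it would exceed $n$ almost everywhere. The functions $j\mapsto\lfloor xf(j)\rfloor$ for $x\in(0,1)$ would then be pairwise different almost everywhere, a contradiction. So $U$ is again countably complete.

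\smallskip\noindent{\bf Part 3.} If (C1) holds and $Q_A=\emp$, then (C2)--(C4) hold trivially, and Theorem~\ref{classification} applies. If (C1) fails, then by part~2 there is no premise bound under constructibility.

Finally, suppose that $p\in Q_A$ and that $\kappa$ is a premise bound. Take $Z$ with $|Z|>\max\{\kappa,\cc\}$, and apply Lemma~\ref{limit} to the games~(\ref{fan}). The resulting state satisfies $[A]_p\top$. It satisfies $\neg[A]_p(v_f\leftrightarrow v_{f'})$ whenever $f$ and $f'$ differ almost everywhere. By part~1 of Lemma~\ref{counting}, $|\NN^J/U|\le\cc$. Let $Y\in U$ have the least possible size $\nu$. By fineness, $\bigcup Y=Z$, so $|Z|\le\nu\cdot\kappa$ and hence $\nu>\cc$. The restriction of $U$ to $Y$ is uniform, and thus regular. Therefore $|\NN^J/U|=2^\nu>\cc$, a contradiction.
\end{proof}

Thus the premise bounds for the signatures of $\Phi$ and $\Phi^+$ are exactly the $\omega_1$-strongly compact cardinals. The same is true for the signature with only the two modalities $[\emp]_1$ and $[A]_1$.

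\section{Conclusion}\label{conclusion}

We have determined exactly which choices of coalitions, thresholds, and variables admit a finitary strongly complete system in the semantics of~\cite{nr19}. The answer depends on the grand coalition as much as on the empty one. Whenever such a system exists, the axioms of Naumov and Ros already provide one. For their two languages, we have also found the complexity of entailment with rational thresholds, the number of premises needed with at most continuum many variables, and the bounds that work for all sets of variables.

We leave two questions open. The first is the value, in ZFC, of the least premise bound for signatures that satisfy (C2) and use the grand coalition but not the empty one. The second is what replaces (C3) and (C4) when transitions are arbitrary probability measures.

\end{document}
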